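\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\def\done{\hspace*{\fill}\rule{1.8mm}{2.5mm}}
\def\pf{\noindent\textbf{Proof:} }

\begin{document}
\title{Network Non-neutrality without Concave Advertising Revenue: A Sharp Threshold for Unique Prices and QoS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers a market with linear demand in which one Internet service provider (ISP), whose utility is strictly concave, sets prices and quality of service (QoS). Content providers (CPs) invest with strictly diminishing returns and sell attention to advertisers with bounded valuations. For one CP, Altman, Legout and Xu obtained a unique equilibrium under concave advertising revenue. We show that all equilibria, pure or mixed, share the same price and QoS for \emph{every} valuation distribution and investment function if and only if $\beta^2<2\alpha p^r$. Here $\alpha$ and $\beta$ are the users' sensitivities to price and QoS, and $p^r$ is the cost of bandwidth. This is one case of a necessary and sufficient spectral condition for any number of CPs, price classes and QoS lanes, on a scale that runs from concave to unrestricted revenues. For one CP in the uniqueness region, we also find the exact bound on the convexity of revenue which guarantees that a side payment does not raise the expected demand created by investment.
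\end{abstract}

\section{Introduction}

A central question in the network neutrality debate is whether an ISP should be allowed to bill a CP for the traffic it delivers. Supporters of such a \emph{side payment} expect it to finance a better network. Critics expect it to drain money from the production of content. A market model can settle the matter only if it makes a definite prediction for each level of the payment.

Altman, Legout and Xu \cite{ALX} studied this question for one ISP and one CP financed by advertisers. Their Theorem~1 gives a unique equilibrium when the advertising revenue is a concave function of demand. Its proof also uses strictly diminishing returns to investment and the inequality $\beta^2<4\alpha p^r$, which makes the ISP's utility strictly concave. They deduce that the side payment lowers an interior investment. However, concavity of the revenue fails as soon as the advertisers are of two types with different positive valuations. The CP's best response can then jump, first-order conditions no longer identify it, and a pure equilibrium need not exist. The related models \cite{MSW,MS,AHS} avoid the difficulty by fixing the advertising revenue per unit of demand.

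In this paper, we determine how much concavity is needed. Our setting extends \cite{ALX} in three respects: i) the bounded valuations have an arbitrary distribution, ii) mixed strategies are allowed, and iii) the ISP serves any number of heterogeneous CPs, which may share prices and QoS levels. We keep linear demand, strictly diminishing returns and a strictly concave ISP utility. The contributions are as follows.

\begin{itemize}
\item We define an explicit index $\Lambda$ and prove that $\Lambda<1$ is necessary and sufficient for the equilibrium prices and QoS to be unique for all CPs with given degrees of concavity (Theorem~\ref{th:main}).
\item For one CP, the condition reads $\beta^2<2(1+\varepsilon)\alpha p^r$, where $\varepsilon\in[0,1]$ is the degree of concavity. The case $\varepsilon=1$ gives the theorem of \cite{ALX}. The case $\varepsilon=0$ puts no restriction on the revenue.
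\item For one CP satisfying this condition, we find the largest convexity of revenue under which a side payment cannot raise the expected potential demand. Beyond it, the unique equilibrium investment can increase with the payment (Theorem~\ref{th:side}).
\end{itemize}

Section~\ref{sec:model} describes the market. Section~\ref{sec:main} proves the threshold for uniqueness, and Section~\ref{sec:side} treats the side payment. Section~\ref{sec:eval} works out examples, Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:conc} concludes.

\section{Basic Model}\label{sec:model}

We first give the demands and utilities, and then define the game. For $n=1$ this is the advertisement model of \cite{ALX}, with closed strategy sets. We write $a^+=\max\{a,0\}$.

\subsection{Revenue Models}

The CPs $1,\dots,n$ are partitioned into \emph{price classes} $s$. A second, arbitrary partition groups them into \emph{QoS lanes} $\ell$. CP $i$ belongs to class $s(i)$ and lane $\ell(i)$. The ISP chooses a user price $p_s\ge0$ for each class and a QoS level $q_\ell\in[0,q_{\max}]$ for each lane, where $0<q_{\max}<\infty$.

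An investment $c_i$ creates the \emph{potential demand} $x_i=D_{0,i}(c_i)$. The function $D_{0,i}$ is continuous, strictly increasing and strictly concave on $[0,\infty)$. The demand for CP $i$ is
\begin{equation}\label{eq:demand}
D_i=x_i+z_i,\qquad z_i=\beta_iq_{\ell(i)}-\alpha_ip_{s(i)},
\end{equation}
with $\alpha_i,\beta_i>0$. For a set $A$ of CPs, let $\alpha(A)=\sum_{i\in A}\alpha_i$ and $\beta(A)=\sum_{i\in A}\beta_i$.

The advertisers of CP $i$ have total budget $B_i>0$, and their valuation $v_i$ has an arbitrary distribution on $[0,\bar v_i]$. As in \cite{LC,ALX}, a price $a$ per attention sells $\min\{D,B_i\Pr(v_i\ge a)/a\}$ attentions. The advertising revenue is therefore
\begin{equation}\label{eq:rev}
R_i(D)=\sup_{a>0}\min\{aD,\;B_i\Pr(v_i\ge a)\},\qquad D\ge0.
\end{equation}
This function is denoted $D\,y(D)$ in \cite{ALX}. As there, the demand \eqref{eq:demand} is not truncated. To define the utilities everywhere, we set $R_i(D)=\bar v_iD$ for $D<0$. Section~\ref{sec:trunc} treats demand truncated at zero.

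Since advertisers never pay more than $B_i$, we take $c_i\in[0,B_i]$. Equivalently, CP $i$ chooses $x_i\in[x_i^{\min},x_i^{\max}]=[D_{0,i}(0),D_{0,i}(B_i)]$ at the strictly convex cost $C_i=D_{0,i}^{-1}$.

CP $i$ pays the ISP a fixed price $t_i\ge0$ per unit of demand, taxed at rate $\delta\in[0,1]$. Let $p^r>0$ be the cost of bandwidth and put $m_i=p^r-(1-\delta)t_i$. The utilities are
\begin{equation}\label{eq:util}
U_{isp}=\sum_i(p_{s(i)}-m_i)D_i-p^r\sum_\ell q_\ell^2,\qquad
U_i=R_i(D_i)-t_iD_i-C_i(x_i).
\end{equation}
\emph{We assume throughout that the quadratic function $U_{isp}$ is strictly concave in $(p,q)$.} For $n=1$ this means $\beta^2<4\alpha p^r$.

\begin{lemma}\label{lem:rev}
A function $R:[0,\infty)\to[0,B]$ has the form \eqref{eq:rev}, with budget $B$ and some distribution on $[0,\bar v]$, if and only if $R$ is nondecreasing, $R(D)\le\bar vD$, and $R(D)/D$ is nonincreasing. Such a function is $\bar v$-Lipschitz.
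\end{lemma}
\pf Each minimum in \eqref{eq:rev} has the three properties, and they pass to the supremum. They imply $0\le R(D')-R(D)\le(D'-D)R(D)/D$ for $D'>D>0$, which gives the Lipschitz bound.

Conversely, let $S(a)=B^{-1}\sup\{R(D):D>0,\ R(D)\ge aD\}$, with $\sup\emptyset=0$. This function is nonincreasing, has values in $[0,1]$ and vanishes for $a>\bar v$. Hence $\Pr(v\ge a)=S(a-)$, $a>0$, defines a distribution on $[0,\bar v]$. Replacing $S(a-)$ by $S(a)$ does not change the supremum in \eqref{eq:rev}.

Fix $D>0$ and let $y=R(D)/D$. If $a\le y$, then $aD\le R(D)$. If $a>y$, every $D'>0$ with $R(D')\ge aD'$ is smaller than $D$, so $BS(a)\le R(D)$. Thus the supremum is at most $R(D)$. When $R(D)>0$, the price $a=y$ attains this value. \done

\subsection{Problem Formulation}

\begin{definition}
An \emph{equilibrium} is a profile of independent mixed strategies in which each player's distribution is concentrated on the maximizers of its expected utility.
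\end{definition}

We write $\bar x_i$ and $\bar D_i$ for the expectations of $x_i$ and $D_i$. The next definition measures the convexity of a CP's revenue against that of its cost.

\begin{definition}\label{def:eps}
For $0<\varepsilon\le1$, a CP is \emph{$\varepsilon$-concave} if there is $\sigma\ge0$ such that $C(x)-\sigma x^2/2$ is convex and $R(D)-(1-\varepsilon)\sigma D^2/2$ is concave for $D\ge0$. Every CP is \emph{$0$-concave}.
\end{definition}

Thus a CP is $1$-concave exactly when $R$ is concave. Because $R(D)\le\bar vD$, concavity of $R(D)-\rho D^2/2$ on $[0,\infty)$ implies its concavity on $\mathbb R$, for any $\rho\ge0$.

\section{Price, QoS and Investment at Equilibrium}\label{sec:main}

We first bound the reactions of the players. We then show that two different equilibrium strategies of the ISP would produce an increase of prices, QoS and demands that sustains itself. The index $\Lambda$ detects whether such an increase is possible.

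\subsection{Properties of Best Responses}

Let $\Pi$ be the projection onto $[0,q_{\max}]$. When two situations are compared, $\Delta$ denotes the primed value minus the unprimed one.

\begin{lemma}\label{lem:isp}
Against any mixed strategies of the CPs, the ISP has a unique best response. It is pure, and it is characterized by
\begin{equation}\label{eq:isp}
\alpha(s)p_s=\Big(\sum_{i\in s}(\bar D_i+\alpha_im_i)\Big)^+,\qquad
q_\ell=\Pi\Big(\frac1{2p^r}\sum_{i\in\ell}\beta_i(p_{s(i)}-m_i)\Big).
\end{equation}
\end{lemma}
\pf The expected utility is \eqref{eq:util} with $x_i$ replaced by $\bar x_i$. This strictly concave quadratic has one maximizer on the closed convex strategy set. Its partial derivatives are $\sum_{i\in s}(\bar D_i+\alpha_im_i)-\alpha(s)p_s$ and $\sum_{i\in\ell}\beta_i(p_{s(i)}-m_i)-2p^rq_\ell$. So \eqref{eq:isp} are its Kuhn--Tucker conditions. \done

The first step of the next proof adapts a monotonicity argument from Cournot theory, in which a firm is viewed as choosing total output; see Amir and Lambson \cite{AL}.

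\begin{lemma}\label{lem:cp}
Consider mixed best responses of an $\varepsilon$-concave CP to $(z,t)$ and to $(z',t')$, where $t'\ge t$. If $\Delta\bar D>0$, then $\Delta z\ge\varepsilon\,\Delta\bar D$. In particular, the best response is unique and pure when $\varepsilon>0$.
\end{lemma}
\pf There are pure best responses $x,x'$ whose demands satisfy $D\le\bar D<\bar D'\le D'$. It suffices to prove $\Delta z\ge\varepsilon\Delta D$.

Let $\varepsilon=0$ and suppose $\Delta z<0$. The points $\xi=D'-z$ and $\xi'=D-z'$ lie strictly between $x$ and $x'$, so they are feasible. Also $\xi+\xi'=x+x'$. The CP weakly prefers $x$ to $\xi$ at $(z,t)$, and $x'$ to $\xi'$ at $(z',t')$. When these two inequalities are added, the revenues cancel and leave
\[
C(\xi)+C(\xi')-C(x)-C(x')\ge\Delta t\,\Delta D\ge0.
\]
This contradicts the strict convexity of $C$.

Now let $\varepsilon>0$, with $\sigma$ as in Definition~\ref{def:eps}. If $\Delta x\le0$, then $\Delta z\ge\Delta D$ and we are done. Otherwise $x$ can be increased and $x'$ can be decreased. In terms of one-sided derivatives, optimality gives $R'_+(D)-t\le C'_+(x)$ and $R'_-(D')-t'\ge C'_-(x')$. Hence, for any $\rho\ge0$ such that $R(D)-\rho D^2/2$ is concave,
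\begin{equation}\label{eq:foc}
\rho\,\Delta D-\Delta t\;\ge\;C'_-(x')-C'_+(x)\;\ge\;\sigma\,\Delta x.
\end{equation}
The middle term is positive by strict convexity. Taking $\rho=(1-\varepsilon)\sigma$, we obtain $\sigma>0$ and $\Delta x\le(1-\varepsilon)\Delta D$. This is $\Delta z\ge\varepsilon\Delta D$. The last assertion follows by taking $(z',t')=(z,t)$. \done

To prove sharpness we need CPs with prescribed reactions.

\begin{lemma}\label{lem:build}
Let $x^0,D^0,\sigma>0$ and $-\infty\le g\le\sigma$. There is a CP with $C''=\sigma$ and $R(D)-g^+D^2/2$ concave that has the following property. If $(x,D,t)$ is close enough to $(x^0,D^0,0)$ and
\begin{equation}\label{eq:build}
g(D-D^0)-t=\sigma(x-x^0),
\end{equation}
then $x$ is a best response to $z=D-x$ at side payment $t$. For $g=-\infty$, \eqref{eq:build} is read as $D=D^0$.
\end{lemma}
\pf Put $\eta=\min\{x^0,D^0\}/2$ and $k=1+(\sigma+|g|)\eta$, omitting $|g|$ if it is infinite. Let $C(x^0-\eta)=0$ and $C'(x)=k+\sigma(x-x^0)\ge1$ for $x\ge x^0-\eta$. The investment function is $D_0=C^{-1}$.

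If $g=-\infty$, let $R(D)=6k\min\{D,D^0\}$. Otherwise let $R$ be continuous, with $R(0)=0$ and
\[
R'(D)=\begin{cases}6k,&D<D^0-\eta,\\ k+g(D-D^0),&|D-D^0|<\eta,\\ 0,&D>D^0+\eta.\end{cases}
\]
On the middle interval, $0<R'<2k$ and $R(D)/D\ge6k(D^0-\eta)/(D^0+\eta)\ge2k$. So $R(D)/D$ is nonincreasing. In both cases, Lemma~\ref{lem:rev} realizes $R$ with $\bar v=6k$ and $B=\sup R$. Since $C(x^0)\le k\eta<B$, the point $x^0$ is interior to the strategy set.

All jumps of $R'$ are downward, so $R(D)-g^+D^2/2$ is concave. As $g^+\le\sigma$, the CP's utility is concave in $x$. For finite $g$, \eqref{eq:build} is its first-order condition. For $g=-\infty$, the optimality condition at $D=D^0$ is $0\le t+C'(x)\le6k$, which holds near $(x,t)=(x^0,0)$. \done

\subsection{The Threshold for Uniqueness}

Fix $\varepsilon_1,\dots,\varepsilon_n\in[0,1]$. Call a subset $A$ of a class $s$ \emph{admissible} if it is a singleton or if $\varepsilon_i>0$ for all $i\in A$. The empty set is admissible. For such $A$ and a vector $w$ indexed by the lanes, put
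\begin{equation}\label{eq:nu}
\nu_{s,A}(w)=\frac{\sum_{i\in A}\beta_iw_{\ell(i)}/\varepsilon_i}{\alpha(s)+\sum_{i\in A}\alpha_i/\varepsilon_i}.
\end{equation}
For $A=\{i\}$ with $\varepsilon_i=0$, this is read as $\beta_iw_{\ell(i)}/\alpha_i$.

\begin{definition}
Each choice $\mathcal A=(A_s)$ of one admissible subset per class defines a nonnegative square matrix $M_{\mathcal A}$ by
\[
(M_{\mathcal A}w)_\ell=\frac1{2p^r}\sum_s\beta(s\cap\ell)\,\nu_{s,A_s}(w).
\]
The \emph{feedback index} $\Lambda$ is the largest spectral radius of these finitely many matrices.
\end{definition}

Informally, $\max_A\nu_{s,A}(w)$ is the largest price increase that a QoS increase $w$ can support in class $s$. The matrix converts these price increases back into an increase of QoS. Note that $\Lambda$ does not depend on the side payments, the tax, the budgets or $q_{\max}$.

\begin{lemma}\label{lem:pf}
We have $\Lambda\ge1$ if and only if there are nonnegative vectors $(u_s)$, $(w_\ell)$, $(d_i)$ with $(u,w)\ne0$ such that, for all $s$, $\ell$ and $i$,
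\begin{gather}
\alpha(s)u_s\le\sum_{i\in s}d_i,\qquad 2p^rw_\ell\le\sum_{i\in\ell}\beta_iu_{s(i)},\label{eq:E1}\\
d_i>0\ \Longrightarrow\ \varepsilon_id_i\le e_i,\qquad\text{where } e_i=\beta_iw_{\ell(i)}-\alpha_iu_{s(i)}.\label{eq:E2}
\end{gather}
In that case the vectors can be chosen with equality throughout \eqref{eq:E1}.
\end{lemma}
\pf Suppose the vectors exist, and fix a class $s$. If some $i\in s$ has $d_i>0$ and $\varepsilon_i=0$, let $A_s=\{i\}$; then $e_i\ge0$. Otherwise let $A_s=\{i\in s:d_i>0\}$; then $\alpha(s)u_s\le\sum_{i\in A_s}e_i/\varepsilon_i$. In either case, rearranging gives $u_s\le\nu_{s,A_s}(w)$. It follows that $w\ne0$ and, by \eqref{eq:E1}, that $w\le M_{\mathcal A}w$. So $M_{\mathcal A}^kw\ge w$ for all $k$. The powers of $M_{\mathcal A}$ do not tend to zero, and hence $\Lambda\ge1$.

Conversely, let $M_{\mathcal A}$ have spectral radius $\Lambda\ge1$. The spectral radius of a nonnegative matrix is an eigenvalue with a nonzero nonnegative eigenvector \cite[Theorem~8.3.1]{HJ}. Let $w$ be such a vector and put $u_s=\nu_{s,A_s}(w)/\Lambda$. The second relation in \eqref{eq:E1} holds with equality, and $u_s\le\nu_{s,A_s}(w)$.

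If $A_s=\{i\}$ with $\varepsilon_i=0$, the last inequality says $e_i\ge0$, and we set $d_i=\alpha(s)u_s$. Otherwise it gives $\alpha(s)u_s\le\sum_{i\in A_s}e_i^+/\varepsilon_i$. We then choose $d_i\in[0,e_i^+/\varepsilon_i]$, $i\in A_s$, with sum $\alpha(s)u_s$. All remaining $d_i$ are set to zero. \done

We can now state the main result.

\begin{theorem}\label{th:main}
Fix the classes, the lanes and the parameters $\alpha_i,\beta_i,\varepsilon_i,p^r,q_{\max},\delta$.
\begin{itemize}
\item[(i)] Let $\Lambda<1$. For any side payments, and any CPs such that CP $i$ is $\varepsilon_i$-concave, an equilibrium exists. All equilibria have the same pure strategy $(p,q)$ of the ISP, the same CP utilities, and the same total expected demand in each class with $p_s>0$. Each CP with $\varepsilon_i>0$ makes the same pure investment in all of them. In particular, if every $\varepsilon_i$ is positive, there is exactly one equilibrium and it is pure.
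\item[(ii)] Let $\Lambda\ge1$. There are $\varepsilon_i$-concave CPs for which the market with zero side payments has a continuum of pure equilibria, with positive demands and pairwise different $(p,q)$.
\end{itemize}
\end{theorem}
\pf (i) Since $x$ and $q$ are bounded, there is $p_{\max}$ such that $\partial U_{isp}/\partial p_s<0$ whenever $p_s\ge p_{\max}$. An equilibrium of the game with prices restricted to $[0,p_{\max}]$ is therefore an equilibrium of the full game. One exists by Glicksberg's theorem \cite{G}: a game with finitely many players, nonempty compact metric strategy sets and continuous utilities has a mixed equilibrium.

Take two equilibria. By Lemma~\ref{lem:isp}, the ISP plays a pure strategy in each. Put $u_s=(\Delta p_s)^+$ and $w_\ell=(\Delta q_\ell)^+$. Let $d_i=(\Delta\bar D_i)^+$ if $u_{s(i)}>0$, and $d_i=0$ otherwise. The maps $(\cdot)^+$ and $\Pi$ are nondecreasing and $1$-Lipschitz, so \eqref{eq:isp} implies \eqref{eq:E1}. If $d_i>0$, Lemma~\ref{lem:cp} gives
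\[
\varepsilon_id_i\le\Delta z_i=\beta_i\Delta q_{\ell(i)}-\alpha_iu_{s(i)}\le e_i,
\]
which is \eqref{eq:E2}. Since $\Lambda<1$, Lemma~\ref{lem:pf} forces $u=0$ and $w=0$. Exchanging the two equilibria shows that $\Delta p=0$ and $\Delta q=0$.

Each CP thus solves the same problem in both equilibria and obtains the same utility. Its solution is unique if $\varepsilon_i>0$, by Lemma~\ref{lem:cp}. If $p_s>0$, \eqref{eq:isp} determines $\sum_{i\in s}\bar D_i$.

(ii) Here $m_i=p^r$. For $\mu_0>0$, consider the base point
\begin{equation}\label{eq:base}
p_s^0=p^r+\mu_0,\quad q_\ell^0=\frac{\mu_0\beta(\ell)}{2p^r},\quad D_i^0=\alpha_i\mu_0,\quad x_i^0=D_i^0+\alpha_ip^0_{s(i)}-\beta_iq^0_{\ell(i)}.
\end{equation}
Choose $\mu_0$ so small that all $q_\ell^0<q_{\max}$ and all $x_i^0>0$. Then \eqref{eq:isp} holds at this point.

Take $(u,w,d)$ from Lemma~\ref{lem:pf}, with equality in \eqref{eq:E1}. Build CP $i$ by Lemma~\ref{lem:build} with $\sigma=1$. Use $g_i=1-e_i/d_i$ if $d_i>0$, and $g_i=-\infty$ otherwise. By \eqref{eq:E2}, $g_i^+\le1-\varepsilon_i$, so this CP is $\varepsilon_i$-concave. For small $\tau\ge0$, let
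\[
p=p^0+\tau u,\qquad q=q^0+\tau w,\qquad x_i=x_i^0+\tau(d_i-e_i).
\]
The demands are $D_i=D_i^0+\tau d_i>0$. The equalities in \eqref{eq:E1} preserve \eqref{eq:isp}, and every CP satisfies \eqref{eq:build}. Each of these profiles is therefore an equilibrium. The ISP's strategies differ because $(u,w)\ne0$. \done

For a single CP we drop the indices and write
\[
\lambda=\frac{\beta^2}{2\alpha p^r}\in(0,2).
\]

\begin{corollary}\label{cor:one}
Let $n=1$. The equilibrium price and QoS are unique for every $\varepsilon$-concave CP and every side payment if and only if $\beta^2<2(1+\varepsilon)\alpha p^r$. In particular, they are unique for all valuation distributions, investment functions and side payments if and only if $\beta^2<2\alpha p^r$.
\end{corollary}
\pf By \eqref{eq:nu}, $\Lambda=\lambda/(1+\varepsilon)$. \done

\subsection{Demand Truncated at Zero}\label{sec:trunc}

The \emph{truncated game} is obtained by replacing $D_i$ with $D_i^+$ in \eqref{eq:util}. Truncation can create equilibria without traffic, as it does in \cite{AHS}. We call an equilibrium \emph{active} if all demands are positive almost surely. Let $\pi_i(x,q)=(x+\beta_iq_{\ell(i)})/\alpha_i$ be the price at which the demand for CP $i$ vanishes.

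\begin{proposition}\label{prop:trunc}
Consider the truncated game.
\begin{itemize}
\item[(a)] Under the hypotheses of Theorem~\ref{th:main}(i), its uniqueness assertions hold among the active equilibria, if there are any.
\item[(b)] Suppose that $2\pi_i(x_i^{\min},q)>\big(m_j+\pi_j(x_j^{\max},q)\big)^+$ for all feasible $q$ and all $i,j$ in a common class. Then an equilibrium exists, and every equilibrium is active.
\item[(c)] For $n=1$, Theorem~\ref{th:main}(ii) remains true.
\end{itemize}
\end{proposition}
\pf (a) In an active equilibrium, almost every action of the ISP is a best response at which all $x_i+z_i$ are positive almost surely. By dominated convergence, $z\mapsto\mathbb E(x_i+z)^+$ has value $\bar x_i+z_i$ and derivative $1$ at $z_i$. The action thus satisfies \eqref{eq:isp}, which has only one solution. So the ISP's strategy is pure. The proof of Lemma~\ref{lem:cp} uses only demands equal or arbitrarily close to $D$ and $D'$, so it applies to best responses with positive demand. The comparison of equilibria in Theorem~\ref{th:main}(i) is then unchanged.

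(b) All sufficiently high prices give the same utilities, so Glicksberg's theorem again gives an equilibrium. Fix $q$ and a class $s$, and let $P=\frac12\max_{j\in s}(m_j+\pi_j(x_j^{\max},q))^+$. For any feasible $x_j$, $j\in s$, write $\pi_j=\pi_j(x_j,q)$. We have $(m_j+\pi_j)/2\le P<\pi_j$, and hence $m_j<P$. So the term $\alpha_j(p_s-m_j)(\pi_j-p_s)^+$ of $U_{isp}$ is strictly smaller at every $p_s>P$ than at $P$. Every best response therefore has $p_s\le P$, and all demands are positive.

(c) In the equilibria constructed above, with $\tau$ small, the lowest demand that the CP can induce is close to $D^0-\eta>0$. Truncation does not affect its problem. The ISP's utility is close to $\alpha\mu_0^2(1-\lambda/2)>0$, while a deviation affected by truncation earns at most zero. \done

\section{Side Payment and Investment}\label{sec:side}

A side payment acts on the CP in two ways. It raises the cost of each unit of demand. It also leads the ISP to attract more users, which raises the marginal revenue wherever $R$ is convex. With concave revenue the investment cannot rise, as found in \cite{ALX} for interior equilibria. The next theorem locates the point at which the second effect can prevail.

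\begin{theorem}\label{th:side}
Let $n=1$, $\delta<1$ and $\rho^*=\dfrac{2-\lambda}{\alpha(1-\delta)}$, with the linear demand \eqref{eq:demand}.
\begin{itemize}
\item[(i)] Suppose that the CP is $\varepsilon$-concave with $\lambda<1+\varepsilon$, and that $R(D)-\rho^*D^2/2$ is concave. Then any equilibria at side payments $t<t'$ satisfy $\bar x'\le\bar x$. If both are pure, then $c'\le c$.
\item[(ii)] For every $\rho>\rho^*$ there is an $\varepsilon$-concave CP, with $\varepsilon>0$, $\lambda<1+\varepsilon$ and $R(D)-\rho D^2/2$ concave, whose unique equilibrium investment is strictly increasing for small $t\ge0$.
\end{itemize}
\end{theorem}
\pf (i) Suppose $\Delta\bar x>0$. Let $h=-\Delta m=(1-\delta)\Delta t>0$, and let $\mu=p-m$ be the ISP's margin. By \eqref{eq:demand} and \eqref{eq:isp},
\begin{equation}\label{eq:one}
\mu=\max\{-m,\bar D/\alpha\},\qquad q=\Pi\Big(\frac{\beta\mu}{2p^r}\Big),\qquad \bar x=\bar D+\alpha(m+\mu)-\beta q.
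\end{equation}
Thus $\bar x$ is a continuous piecewise linear function of $(\bar D,m)$. Its slopes in $\bar D$ are $1$, $2$ or $2-\lambda$, and its slopes in $m$ are $0$, $\alpha$ or $\alpha\lambda$. Since $\bar x$ rises while $m$ falls, $\Delta\bar D>0$.

By \eqref{eq:one}, $\alpha\Delta\mu$ lies between the positive numbers $\alpha h$ and $\Delta\bar D$, and $\beta\Delta q\le\lambda\alpha\Delta\mu$. Hence $\Delta z\le\alpha h+(\lambda-1)\alpha\Delta\mu$. The right side is largest when $\alpha\Delta\mu$ equals one of the endpoints $\alpha h$ and $\Delta\bar D=\Delta\bar x+\Delta z$. Using $\alpha h=(2-\lambda)\Delta t/\rho^*$, we obtain
\begin{equation}\label{eq:dz}
\Delta z\le\max\Big\{\lambda(2-\lambda)\frac{\Delta t}{\rho^*},\ \ \frac{\Delta t}{\rho^*}+\frac{\lambda-1}{2-\lambda}\Delta\bar x\Big\}.
\end{equation}

First let $\lambda<1$. Then \eqref{eq:dz} gives $\rho^*\Delta z<\Delta t$, and Lemma~\ref{lem:cp} gives $\Delta z\ge0$. Choose pure best responses with $x\le\bar x<\bar x'\le x'$. The CP weakly prefers $x$ to $x'$ at $(z,t)$, and $x'$ to $x$ at $(z',t')$. Adding these inequalities yields
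\[
\Delta t\,(x'-x)\le\int_x^{x'}\big(R'(\xi+z')-R'(\xi+z)\big)\,d\xi\le\rho^*\Delta z\,(x'-x),
\]
a contradiction.

Next let $\lambda\ge1$. Then $\varepsilon>0$, so both equilibria are pure. Since $\lambda(2-\lambda)\le1$, \eqref{eq:dz} gives $\Delta D\le\Delta t/\rho^*+\Delta x/(2-\lambda)$. With $\rho=\min\{\rho^*,(1-\varepsilon)\sigma\}$, it follows that
\[
\rho\,\Delta D-\Delta t\le\frac{1-\varepsilon}{2-\lambda}\,\sigma\Delta x.
\]
As $\Delta x>0$ and $\Delta D>0$, \eqref{eq:foc} applies. It shows that the left side is positive and at least $\sigma\Delta x$. This is impossible, because $1-\varepsilon<2-\lambda$.

(ii) Apply Lemma~\ref{lem:build} at the base point \eqref{eq:base}, with $g=\rho$ and $\sigma>\max\{\rho,\rho/(2-\lambda)\}$. The CP is $\varepsilon$-concave for $\varepsilon=1-\rho/\sigma>0$, and $\lambda<1+\varepsilon$. By Theorem~\ref{th:main}, the equilibrium is unique for every $t$. Near the base point, \eqref{eq:one} reduces to $(2-\lambda)(D-D^0)=x-x^0+\alpha(1-\delta)t$. Solving this together with \eqref{eq:build} gives the equilibrium for small $t$:
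\[
x=x^0+\frac{\rho/\rho^*-1}{\sigma-\rho/(2-\lambda)}\;t.
\]
The coefficient of $t$ is positive, so $c=C(x)$ is strictly increasing. \done

\section{Evaluation}\label{sec:eval}

The following examples show what the thresholds mean for specific markets. All values are exact.

\textbf{Logarithmic Investment:} The numerical study in \cite{ALX} uses $\alpha=10$, $\beta=0.5$ and $p^r=1$, so $\lambda=1/80$. At these values Corollary~\ref{cor:one} needs no concavity of revenue. The investment function $D_0(c)=D_0(0)+K\log(1+c)$ used there has $C''\ge1/K^2$. For any $\lambda<2$, there is thus exactly one equilibrium whenever $R(D)-\rho D^2/2$ is concave for some $0\le\rho<\min\{1,2-\lambda\}/K^2$.

\textbf{Two Types of Advertisers:} Let $B=33$, and let $v$ equal $11$ with probability $2/3$ and $8.25$ otherwise. For $D\ge0$,
\[
R(D)=\max\big\{\min\{11D,22\},\ \min\{8.25D,33\}\big\},
\]
which is not concave. Take $D_0(c)=\sqrt{2c}$, $\alpha=1$, $t=0$ and $q_{\max}=2$. For $-3\le z\le-2$, the marginal cost $D-z$ lies in $[2,7]$ when $0\le D\le4$. So the CP's best demand is $2$ or $4$, and the utility of the latter exceeds that of the former by $5+2z$.

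If $p^r=\beta=1$, then $\lambda=1/2$. There is an equilibrium in which $(p,q)=(4,3/2)$ and the CP chooses each of the two demands with probability $1/2$. Theorem~\ref{th:main} fixes $(p,q)$ and $\bar D$, so this is the only equilibrium. Mixed strategies are therefore needed when $\varepsilon=0$.

If $p^r=4$ and $\beta=2\sqrt3$, then $\lambda=3/2$. Now $(p,q,D)=(6,\sqrt3/2,2)$ and $(8,\sqrt3,4)$ are both strict equilibria.

\textbf{Several CPs in One Lane:} With no restriction on revenues, the index is
\[
\Lambda=\frac1{2p^r}\sum_s\beta(s)\max_{i\in s}\frac{\beta_i}{\alpha_i}.
\]
It cannot decrease when price classes are merged.

Even concave revenues do not ensure uniqueness when CPs share a price. Take one class with $\alpha_1=\alpha_2=1$, $\beta_1=6$, $\beta_2=1$, $\varepsilon_1=\varepsilon_2=1$ and $p^r=6.5$. The ISP's utility is strictly concave, since $7^2<4\cdot2\cdot6.5$. Yet the set $A=\{1\}$ gives $\Lambda\ge14/13$. Thus the hypotheses of \cite{ALX} are no longer sufficient with two CPs.

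\section{Related Work}\label{sec:related}

The closest work is \cite{ALX}, from which we take the model with one CP. The concave case of Corollary~\ref{cor:one}, and the concave interior case of Theorem~\ref{th:side}(i), are due to its authors. Their description of budget-constrained advertisers comes from Liu and Chiu \cite{LC}.

Musacchio, Schwartz and Walrand \cite{MSW} compare investments under one-sided and two-sided pricing. Maill\'e and Schwartz \cite{MS} let the CPs choose the side payments in that setting. Altman, Hanawal and Sundaresan \cite{AHS} study regulated side payments with several CPs. These papers include features that we omit, such as several ISPs or cross-price effects. In all three, the advertising revenue is proportional to demand.

Our method draws on two lines of work in game theory. Amir and Lambson \cite{AL} use monotonicity of total output to analyze Cournot markets without concave profits, an idea used in Lemma~\ref{lem:cp}. Matrix conditions for uniqueness are also well established. Scutari et al.\ \cite{SFPP} and Parise and Ozdaglar \cite{PO} give sufficient conditions through variational inequalities, for utilities that are concave in each player's own action. Naghizadeh and Liu \cite{NL} give a necessary and sufficient P-matrix condition for public goods games on networks, where best responses are piecewise linear. Theorem~\ref{th:main} is an exact condition in the same spirit, for a market in which best responses may jump and the only equilibrium may be mixed.

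\section{Conclusion and Future Work}\label{sec:conc}

We have found the exact condition under which a market with one ISP, linear demand and CPs of given degrees of concavity always has unique equilibrium prices and QoS. When the feedback through QoS is weak, the shape of the advertising revenue plays no role in this uniqueness. The shape still matters for policy, because a sufficiently convex revenue can make a side payment raise investment.

Several limitations remain. When $\varepsilon_i=0$, a CP may be indifferent among investments, and we do not claim that its mixed strategy is unique. With truncated demand, uniqueness is proved among active equilibria, and sharpness only for one CP. Theorem~\ref{th:side} also concerns one CP. Competing ISPs, and CPs that share users or advertisers, are natural subjects for further study.

\end{document}
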